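# The Littlestone Dimension Is the Exact Retraining Budget of Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier deployed on an i.i.d. stream of length $T$ attains the optimal regret if it is retrained about $\log\log T$ times on a fixed schedule. Can a learner that chooses its own update times do with fewer, and what is the least number? We answer this question for every hypothesis class, with no assumption on the labels. For a binary class of VC dimension $v$ and Littlestone dimension $d$, we show that $d$ updates attain the full-retraining regret $\Theta(\sqrt{vT})$ within a universal constant, *at every horizon*. One update fewer is polynomially worse: for each $S<d$, the minimax regret with $S$ updates is of order $v(T/v)^{1/(2-2^{-S})}$. For multiclass problems, the threshold for $\sqrt T$ regret is the *bandit* Littlestone dimension, although every label is observed. For learners that must deploy members of the class, it is the affine rank of the class. For learners that monitor only their own losses, no finite budget reaches the optimal rate. Finally, with $K$ unknown distribution changes, $(K+1)d+K$ updates give near-optimal regret, and fewer than $(K+1)d$ do not.

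## 1 Introduction

Replacing a deployed model requires validation and a new release, and it disrupts whatever depends on the old model. A system that learns from a stream should therefore change its predictor rarely. Yet the stream keeps revealing finer differences between hypotheses, so each deployed model seems bound to become outdated. This leads to the question studied here: *what is the least number of updates with which a class can be learned at the optimal rate?*

We use the framework of Sima, Wu, Grama and Szpankowski (2026). Examples $(X_t,Y_t)$ arrive i.i.d. for $T$ rounds. In round $t$ the learner predicts with a classifier $f_t$, and it may replace this classifier at most $S$ times. We make no realizability assumption and measure the *regret*

$$\mathbb E\sum_{t=1}^T\Big(\mathrm{err}(f_t)-\inf_{h\in\mathcal H}\mathrm{err}(h)\Big).$$

Sima et al. determine the order of the best fixed schedule for a training oracle with learning curve $t^{-\alpha}$. Agnostic classification corresponds to $\alpha=1/2$, where their exponent is

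$$\beta_S:=\frac1{2-2^{-S}}.$$

Thus $S$ scheduled updates give regret of order $T^{\beta_S}$, and reaching $\sqrt T$ takes about $\log_2\log T$ updates. Their lower bound concerns a given oracle, and it covers adaptive update times only under an additional assumption on conditional risks. It leaves open whether the growing budget is a property of the learning problem or of the method.

**Our Contributions.** We determine the trade-off over all learners. It has a single transition, at a budget that depends on the class and not on the horizon (Theorem 3.1). Below this budget the regret is of order $T^{\beta_S}$, and adaptive timing does not improve the exponent. From this budget on, the regret is of order $\sqrt T$.

| Learner | Least budget giving $O(\sqrt T)$ regret |
|---|---|
| Unrestricted, binary labels | Littlestone dimension |
| Unrestricted, finitely many labels | bandit Littlestone dimension |
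| Proper (deploys only members of $\mathcal H$) | affine rank |
| Risk-driven (monitors only its own losses) | no finite budget |

For example, the indicators of lines in the plane can be learned at the optimal rate with two updates, whatever the labels and the horizon. With one update the regret is of order $T^{2/3}$. A proper learner is polynomially suboptimal with any fixed number of updates.

The upper bound (Theorem 3.4) rests on a deterministic *exchange lemma*. If the deployed predictor falls behind, then either the nearly optimal hypotheses form a class of smaller dimension, or a splice of a few hypotheses beats the entire class. Either event justifies an update, and the second ends learning altogether. The lower bound (Theorem 3.5) encodes a path of a mistake tree in a single distribution, so that an i.i.d. stream reveals its edges one at a time. The same tools give an algorithm for piecewise-stationary streams that knows neither the horizon nor the number of changes (Theorem 3.7). Theorem 3.8 proves the last row of the table.

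**Related Work.** Against adversarial losses, the optimal regret for $N$ experts requires on the order of $\sqrt{T\log N}$ switches, up to logarithmic factors (Altschuler & Talwar, 2018). For i.i.d. losses, $O(\log\log T)$ switches suffice, even with bandit feedback (Cesa-Bianchi et al., 2013). The exponent $\beta_S$ and the associated time grid appear in batched and switching-constrained bandits (Perchet et al., 2016; Gao et al., 2019; Simchi-Levi & Xu, 2019). Our lower bounds use that grid, but Theorem 3.5 must handle a learner that sees all data as they arrive. The deadlines in our algorithm follow the weighted schedule of Sima et al. (2026).

The closest dimension-based results concern realizable data. There, the Standard Optimal Algorithm of Littlestone (1988) changes its predictor at most $d$ times. Malliaris & Moran (2022, Theorem 5.7) show that a bounded number of mind changes suffices to reach zero error on realizable i.i.d. data exactly when $d<\infty$. These arguments discard a hypothesis after one wrong label, which is impossible under noise. Indeed, the related property of global stability does not survive the passage to agnostic learning unless it may depend on the target accuracy (Chase et al., 2024; Blondal et al., 2025).

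Hanneke & Moran (2026) obtain near-exponential, distribution-dependent agnostic rates for classes with no infinite Littlestone tree. Like us, they use the fact that an improper learner can outperform a class that does not attain the Bayes risk. Our bounds are uniform over distributions and limit the number of updates. The bandit Littlestone dimension and its optimal predictor are due to Daniely et al. (2011). Tracking the Littlestone dimension of empirical level sets is a technique from private learning (Ghazi et al., 2021).

## 2 Problem Formulation

Let $\mathcal X$ be an instance space, taken to be countable to avoid questions of measurability. Let $\mathcal Y$ be a set of $k\ge2$ labels, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two members. A *predictor* is any map $f:\mathcal X\to\mathcal Y$. Its loss on $z=(x,y)$ is $\ell(f,z)=\mathbf 1\{f(x)\ne y\}$. For a distribution $\mu$ and a class $V$, write

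$$\mathrm{err}_\mu(f)=\mathbb E_{Z\sim\mu}\,\ell(f,Z),\qquad \mathrm{err}_\mu(V)=\inf_{h\in V}\mathrm{err}_\mu(h).$$

We omit $\mu$ when it is clear. For an interval $I$ of rounds, let $L_I(f)=\sum_{t\in I}\ell(f,Z_t)$. The *loss class* of $V$ is $\{\ell(h,\cdot):h\in V\}$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Protocol 1** Learning with an update budget

```
Choose an initial predictor f_1
for t = 1, ..., T do
    Predict f_t(X_t) and observe Z_t = (X_t, Y_t)
    If fewer than S updates have been made, optionally
        update: choose a new predictor f_{t+1}
    If there is no update, set f_{t+1} = f_t
end for
```

"Time $t$" means the end of round $t$. The learner knows $\mathcal H$, $S$ and $T$, and it may randomize. The minimax regret is

$$\mathrm{Reg}_{S,T}(\mathcal H)=\inf_{\text{learners}}\ \sup_\mu\ \mathbb E\sum_{t=1}^T\big(\mathrm{err}_\mu(f_t)-\mathrm{err}_\mu(\mathcal H)\big),\tag{1}$$

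where the $Z_t$ are i.i.d. from $\mu$, and $\mu$ ranges over all distributions on $\mathcal X\times\mathcal Y$.

**Proper and risk-driven learners.** A learner is *proper* if every $f_t$ belongs to $\mathcal H$. It is *risk-driven* if each decision whether to update depends only on its internal randomness, the data up to its latest update, and the losses it has incurred since. When it does update, it may use all past data. This definition includes the risk-driven rules of Sima et al. We write $\mathrm{Reg}^{\rm prop}_{S,T}$ and $\mathrm{Reg}^{\rm risk}_{S,T}$ for (1) restricted to these two kinds of learner.

**Two dimensions.** Let $V_{x\ne y}=\{h\in V:h(x)\ne y\}$. The *bandit Littlestone dimension* is defined by $\mathrm{BL}(\emptyset)=-1$, by $\mathrm{BL}(V)\ge0$ for nonempty $V$, and, for $r\ge0$, by

$$\mathrm{BL}(V)\ge r+1\iff\text{some }x\text{ satisfies }\mathrm{BL}(V_{x\ne y})\ge r\text{ for all }y\in\mathcal Y.\tag{2}$$

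For $k=2$ this is the Littlestone dimension $\mathrm{Ldim}(V)$.

The *affine rank* $\mathrm{rk}(V)$ is the dimension of the affine hull of the loss class of $V$. For binary labels it is the affine dimension of $V\subseteq\mathbb R^{\mathcal X}$. Both dimensions are monotone under inclusion and equal zero exactly on singletons. We write $\dim$ in statements that apply to either one.

**Piecewise-stationary environment.** The examples are independent, and the rounds split into at most $K+1$ segments, fixed in advance, on each of which the distribution is constant. Regret is measured against the best hypothesis of each segment.

**Remark 2.1.** The budget counts changes of the deployed predictor. An unrestricted learner may compute freely between changes, for instance to compare the deployed model with undeployed alternatives. Theorem 3.8 shows that monitoring of some such kind is necessary for our upper bounds.

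## 3 Main Results

We first state the full trade-off for binary classification. It is assembled in Appendix G from the results of the subsections below, which allow any finite label set.

**Theorem 3.1.** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have at least three members and VC dimension $v<\infty$, and let $T\ge v$. Then*

$$\mathrm{Reg}_{S,T}(\mathcal H)=\begin{cases}\Theta_S\big(v\,(T/v)^{\beta_S}\big),& S<\mathrm{Ldim}(\mathcal H),\\[2pt] \Theta\big(\sqrt{vT}\big),& S\ge\mathrm{Ldim}(\mathcal H).\end{cases}$$

*The constants in the first case depend only on $S$, and those in the second case are universal. The same formula holds for $\mathrm{Reg}^{\rm prop}_{S,T}$ with $\mathrm{rk}(\mathcal H)$ in place of $\mathrm{Ldim}(\mathcal H)$. For $\mathrm{Reg}^{\rm risk}_{S,T}$, the first case holds for every $S$.*

The dependence on $S$ is mild enough to determine the budget also when the dimension is large compared with the horizon.

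**Corollary 3.2.** *Fix a sufficiently large constant $C_0$. For $\mathcal H$ as above and $T\ge4v$, let $S^*$ be the least $S$ with $\mathrm{Reg}_{S,T}(\mathcal H)\le C_0\sqrt{vT}$. Put $\Lambda=\log_2\log_2(T/v)$. Then*

$$\min\{\mathrm{Ldim}(\mathcal H),\ \Lambda-\log_2\Lambda-O(1)\}\ \le\ S^*\ \le\ \min\{\mathrm{Ldim}(\mathcal H),\ \lceil\Lambda\rceil\},$$

*where the $O(1)$ term depends only on $C_0$.*

### 3.1 Dimension-Driven Update Schedule

With a budget equal to the dimension, no update can be wasted. The obstacle is that noisy data need not reveal the correct label of any point. On an infinite domain, each point may be seen only once. The following lemma, proved in Appendix B, reduces the dimension without identifying any label. Put $m_r=(r+1)^r$.

**Lemma 3.3 (Exchange lemma).** *Let $\dim(V)=r$ with $0\le r<\infty$. There are a predictor $f_V$ and a class $\mathcal G_V\supseteq V$ with the following properties. The loss class of $\mathcal G_V$ has VC dimension at most $w_r:=Cm_r^3$. For every $U\subseteq V$ with $\dim(U)=r$, and the cumulative loss $L$ on any finite sequence of examples,*

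$$L(f_V)-\min_{V}L\ \le\ m_r\Big(\max_{U}L-\min_{\mathcal G_V}L\Big).\tag{3}$$

*If $\dim=\mathrm{rk}$ or $r=0$, then $f_V\in V=\mathcal G_V$.*

The lemma suggests the following test, for an interval $I$ and a tolerance $a>0$.

**Test**$(V,I,a)$

1. If $\min_{\mathcal G_V}L_I<\min_VL_I-a$, return $\{g\}$, where $g$ minimizes $L_I$ over $\mathcal G_V$.
2. Otherwise let $U=\{h\in V:L_I(h)\le\min_VL_I+a\}$. If $\dim(U)<\dim(V)$, return $U$.
3. Otherwise stay silent.

The test is always silent on a singleton, and any class it returns is nonempty and has smaller dimension than $V$. While it is silent, (3) bounds the empirical regret of $f_V$ by $2m_ra$. To absorb the large factor $m_r$, we use the test only early in the stream. Define

$$Q_j=2^{2^j+2j-1},\qquad s_j=\lfloor T/Q_j\rfloor,\qquad a_j=\sqrt T\,Q_j^{-1/6}.\tag{4}$$

Then $T=s_0\ge s_1\ge s_2\ge\cdots$, and $s_r$ serves as a deadline for leaving dimension $r$. A *training oracle* $\mathcal O$ is any map from samples to predictors.

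**Algorithm 1** Dimension-driven schedule

1. **Input:** class $\mathcal H$, horizon $T$, oracle $\mathcal O$. Set $V=\mathcal H$ and $\tau=0$.
2. **While** $r:=\dim(V)\ge1$ and $\tau<s_r$:
   - Deploy $f_V$ at time $\tau$.
   - At each time $t$ with $\tau<t<s_r$, run Test$(V,(\tau,t],a_r)$. As soon as it returns a class $V'$, set $V\leftarrow V'$ and $\tau\leftarrow t$, and begin the next iteration.
   - If it stays silent at all these times, set $\tau\leftarrow s_r$.
3. **If** $r=0$, deploy the only member of $V$ for all remaining rounds.
4. **Otherwise**, for $j=r,r-1,\dots,1$, deploy $\mathcal O(Z_1,\dots,Z_{s_j})$ at time $s_j$.

**Theorem 3.4.** *Let $\dim(\mathcal H)=d<\infty$. Algorithm 1 makes at most $d$ updates on every sequence of examples. Suppose that the examples are i.i.d. from $\mu$ and that the oracle's learning curve satisfies*

$$\mathbb E\big(\mathrm{err}_\mu(\mathcal O(Z_1,\dots,Z_n))-\mathrm{err}_\mu(\mathcal H)\big)^+\le\frac A{\sqrt{n+1}}\qquad(0\le n<T).\tag{5}$$

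*Then the regret is at most $(6A+C)\sqrt T$. The algorithm does not use $A$. If $\dim=\mathrm{rk}$ and the oracle returns members of $\mathcal H$, the algorithm is proper.*

*Sketch of Proof.* The algorithm always has at least $\dim(V)$ updates left. If the deadline $s_r$ is reached, the remaining $r$ updates cover the rest of the horizon at cost $6A\sqrt T$. Before the deadline, only a $1/Q_r$ fraction of the stream has passed, so the tolerance can be far below $\sqrt T$ and still exceed the sampling noise. The time spent at dimension $r$, together with the risk of discarding the best hypotheses, costs $\mathrm{poly}(m_r)\,Q_r^{-1/6}\sqrt T$. These costs are summable because $Q_r$ is doubly exponential in $r$. Appendix C gives the proof. $\square$

### 3.2 Budgets Below the Dimension

Below the dimension, neither adaptive timing nor the choice of training rule improves the fixed-schedule exponent.

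**Theorem 3.5.** *For all $S\ge0$ and $T\ge1$:*

*(i) If $S<\mathrm{BL}(\mathcal H)$, then $\mathrm{Reg}_{S,T}(\mathcal H)\ge k^{-C(S+1)}\,T^{\beta_S}$.*

*(ii) If $S<\mathrm{rk}(\mathcal H)$, then $\mathrm{Reg}^{\rm prop}_{S,T}(\mathcal H)\ge c_{S,k}\,T^{\beta_S}$, where $c_{S,k}>0$ depends only on $S$ and $k$.*

*Sketch of Proof.* Start from uniformly random labels and choose a random path in a mistake tree of depth $S+1$. Each edge makes one label slightly worse at one point, and the sizes of these perturbations decrease rapidly along the path. The $i$-th edge is invisible at the start of the $i$-th of $S+1$ time windows, but ignoring it throughout that window costs order $T^{\beta_S}$. With probability bounded below independently of $T$, the learner starts every window with a wrong guess, and it cannot update in all of them. For proper learners, the path is a decreasing chain of faces of the convex hull of $\mathcal H$. See Appendix D. $\square$

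**Remark 3.6.** The role of the dimension is not an artifact of a hard budget. Let $1\le d\le\mathrm{BL}(\mathcal H)$. Appendix D shows that any sequence of learners with worst-case regret $o(T^{\beta_{d-1}})$ makes at least $d/k-o(1)$ updates *in expectation* on some distribution. For binary Littlestone classes, an average budget therefore saves at most a factor of two.

### 3.3 Shifting Distributions

We next remove the knowledge of $T$ and allow the distribution to change. Let $\dim(\mathcal H)=d<\infty$ and $\delta\in(0,1)$. Put $\lambda_t=C_1\sqrt{w_d+\log(t/\delta)}$ for a sufficiently large universal constant $C_1$.

**Algorithm 2** Schedule for an unknown horizon and unknown change points

1. Set $V=\mathcal H$ and $\tau=0$. The deployed predictor is always $f_V$.
2. **At each time** $t=1,2,\dots$:
   - *Alarm.* If some $u$ with $\tau\le u<t$ satisfies
   $$L_{(u,t]}(f_V)-\min_{\mathcal H}L_{(u,t]}>(2m_d+3)\lambda_t\sqrt{t-u},$$
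   set $V\leftarrow\mathcal H$ and $\tau\leftarrow t$.
   - Otherwise, if Test$(V,(\tau,t],\lambda_t\sqrt{t-\tau})$ returns $V'$, set $V\leftarrow V'$ and $\tau\leftarrow t$.

**Theorem 3.7.** *(i) On an infinite piecewise-stationary stream with $K$ changes, the following hold together with probability at least $1-\delta$.*

- *Algorithm 2 makes at most $(K+1)d+K$ updates in total.*
- *For every $T$, its loss in the first $T$ rounds exceeds that of the best hypotheses of the segments by at most $(2m_d+4)\lambda_T\sqrt{(K+1)(d+2)T}$.*
- *Its final predictor $f$ satisfies $\mathrm{err}(f)\le\mathrm{err}(\mathcal H)$ under the last distribution.*

*(ii) For fixed $K$ and all large $T$, every learner with budget $S<(K+1)d$ has expected regret $\Omega_{K,d,k}(T^{\beta_{d-1}})$ in some environment with at most $K$ changes. When $\dim=\mathrm{rk}$, this statement concerns proper learners.*

*Sketch of Proof.* After a reset, and as long as the distribution stays fixed, the test never increases $\mathrm{err}(V)$, and its silence rules out an alarm. Each alarm therefore certifies a new change, and at most $d$ updates occur between alarms. Part (ii) repeats the construction of Theorem 3.5 in every segment. See Appendix E. $\square$

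For $K=0$, part (i) says that with high probability $d$ mind changes lead to a predictor at least as good as every member of $\mathcal H$. This is an agnostic counterpart of the theorem of Malliaris & Moran (2022).

### 3.4 A No Free Lunch Theorem for Risk-Driven Rules

Both algorithms compare the deployed predictor with alternatives. Watching only its own accuracy is not enough, even for a class with two members.

**Theorem 3.8.** *Suppose that two distinct members of $\mathcal H$ agree at some point. Then, for all $S\ge0$ and $T\ge1$,*

$$\mathrm{Reg}^{\rm risk}_{S,T}(\mathcal H)\ge\frac{c\,T^{\beta_S}}{(S+1)^2}.$$

*Sketch of Proof.* Under a distribution on which the two hypotheses tie, some window is likely to contain no update. We perturb the distribution so that the undeployed hypothesis improves while the error of the deployed one stays the same. The perturbation is too small to detect before the window, and the losses inside the window carry no information about it. See Appendix F. $\square$

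Thus, for agnostic classification, the exponent of Sima et al. is minimax optimal among all risk-driven rules, with no assumption on the oracle or on conditional risks.

## 4 Conclusion and Discussion

In binary agnostic learning from i.i.d. data, the VC dimension determines the optimal regret, and the Littlestone dimension determines how many updates are needed to attain it at all horizons. The minimax learning curve alone does not determine this number. Singletons and thresholds on $\mathbb Q$ both have minimax excess risk of order $t^{-1/2}$, but the first class needs one update and the second needs $(1+o(1))\log_2\log T$.

Our results are information-theoretic. The test evaluates dimensions and optimizes over a large class, and we make no claim of computational efficiency. The constant in Theorem 3.4 is universal but large, and the factor in Theorem 3.7 is $2^{O(d\log(d+1))}$. It remains open to find the exact expected number of updates, and to identify the threshold for regression and under margin conditions, where other learning-curve exponents arise.

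## A Standard Facts

**Fact A.1** (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). *Let the loss class of $\mathcal G$ have VC dimension at most $w$, where $w\ge1$. For i.i.d. examples, put*

$$\Delta_n=\sup_{g\in\mathcal G}\big|L_{(0,n]}(g)-n\,\mathrm{err}(g)\big|.$$

*Then $\mathbb E\Delta_n^3\le C(wn)^{3/2}$.*

We use three consequences. First, empirical risk minimization (ERM) over a binary class of VC dimension $v$ satisfies (5) with $A=C\sqrt v$. Second, McDiarmid's inequality gives

$$\Pr\Big(\Delta_n>C\sqrt{n(w+\log(1/\delta))}\Big)\le\delta.\tag{6}$$

Third, $\Delta_n$ is a nonnegative submartingale. Doob's $L^3$ inequality on dyadic blocks therefore gives

$$\mathbb E\max_{1\le n\le s}\frac{\Delta_n^3}{n}\le\sum_{j=0}^{\lceil\log_2s\rceil}2^{1-j}\,\mathbb E\max_{n\le2^j}\Delta_n^3\le Cw^{3/2}\sqrt s.\tag{7}$$

**Fact A.2.** *With any number of updates, the minimax regret is at least $c\sqrt T$. For a binary class of VC dimension $v\le T$, it is at least $c\sqrt{vT}$.*

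This is the agnostic PAC lower bound (Shalev-Shwartz & Ben-David, 2014, Section 28.2), applied to the predictor of a uniformly random round. The first claim uses one point at which two hypotheses differ, and only their two labels.

## B Proof of Lemma 3.3

If $r=0$, then $V$ is a singleton and the claim is immediate. Let $r\ge1$ and $m=m_r$.

### B.1 The bandit Littlestone dimension

**Step 1: the predictor.** Since $\mathrm{BL}(V)<r+1$, definition (2) provides for each $x$ a label $f_V(x)$ such that

$$\mathrm{BL}(V_{x\ne f_V(x)})\le r-1.\tag{8}$$

**Step 2: counting restrictions.** A class $V'$ with $\mathrm{BL}(V')\le r$ has at most $\binom{n+r}{r}\le(n+1)^r$ restrictions to any $n$ points $x_1,\dots,x_n$. This follows by the usual Sauer-type induction. It is clear for $n=0$ or $r=0$. Otherwise, choose $y$ with $\mathrm{BL}(V'_{x_n\ne y})\le r-1$. The hypotheses with $h(x_n)\ne y$ have at most $\binom{n+r-1}{r-1}$ restrictions, and those with $h(x_n)=y$ have at most $\binom{n+r-1}{r}$. The two bounds add up to $\binom{n+r}r$.

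In particular, $V$ takes at most $r+1$ values at each point.

**Step 3: small witnesses.** We claim that every $U\subseteq V$ with $\mathrm{BL}(U)\ge j$ contains a set $W$ with $\mathrm{BL}(W)\ge j$ and $|W|\le(r+1)^j$.

For $j=0$, take one member of $U$. For $j\ge1$, take $x$ such that $\mathrm{BL}(U_{x\ne y})\ge j-1$ for all $y$. For each of the at most $r+1$ values $y$ that $U$ takes at $x$, choose a witness $W^y\subseteq U_{x\ne y}$ for $j-1$. Let $W$ be their union. If $y$ is one of these values, then $W_{x\ne y}\supseteq W^y$. Otherwise $W_{x\ne y}=W$. In both cases $\mathrm{BL}(W_{x\ne y})\ge j-1$, which proves the claim.

**Step 4: splices.** For $1\le j\le m$ and $h,h_1,\dots,h_j\in V$, put

$$P_j=\{x:h_j(x)=f_V(x)\text{ and }h_i(x)\ne f_V(x)\text{ for all }i<j\},$$

$$g_j(x)=\begin{cases}h(x),&x\in P_j,\\ h_j(x),&x\notin P_j.\end{cases}$$

Let $\mathcal G_V$ consist of all predictors $g_j$ obtained in this way. Taking $j=1$ and $h=h_1$ shows that $\mathcal G_V\supseteq V$.

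Since $f_V$ is fixed, the restriction of $g_j$ to a set of points is determined by the restrictions of $h,h_1,\dots,h_j$. If the loss class of $\mathcal G_V$ shatters $n\ge1$ examples, Step 2 therefore gives $2^n\le m(n+1)^{r(m+1)}$. As $r\le m$, this implies $n\le3m^2\log_2(n+1)$, and hence $n\le Cm^3$.

**Step 5: the exchange.** Let $U\subseteq V$ have dimension $r$. By Step 3, it contains $W=\{h_1,\dots,h_p\}$ with $p\le m$ and $\mathrm{BL}(W)=r$. By (8), $W$ is not contained in $V_{x\ne f_V(x)}$ for any $x$. Thus at every point some $h_j$ agrees with $f_V$, and the sets $P_1,\dots,P_p$ partition $\mathcal X$.

Let $h$ minimize $L$ over $V$, and form $g_1,\dots,g_p$ as in Step 4. For $x\in P_j$ we have $h_j(x)=f_V(x)$ and $g_j(x)=h(x)$, while $g_i(x)=h_i(x)$ for $i\ne j$. Consequently, for every example $z$,

$$\ell(f_V,z)-\ell(h,z)=\sum_{j=1}^p\big(\ell(h_j,z)-\ell(g_j,z)\big).$$

Sum this identity over the sequence. Each of the $p\le m$ terms on the right is then at most the nonnegative number $\max_UL-\min_{\mathcal G_V}L$. This proves (3).

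### B.2 The affine rank

Let $f_V$ be any member of $V$, let $\mathcal G_V=V$, and write $\ell_h=\ell(h,\cdot)$. If $U\subseteq V$ has rank $r$, it contains $h_0,\dots,h_r$ such that the functions $\ell_{h_j}-\ell_{h_0}$, $1\le j\le r$, are linearly independent. They span all differences $\ell_f-\ell_h$ with $f,h\in V$. Choose $r$ examples on which they form an invertible matrix.

A member of $V$ is determined by its losses on these examples. Applying this with $U=V$ gives $|V|\le2^r$, so the loss class has VC dimension at most $r$.

For $h\in V$, write $\ell_{f_V}-\ell_h=\sum_{j=1}^rb_j(\ell_{h_j}-\ell_{h_0})$. By Cramer's rule, each $b_j$ is a ratio of two $r\times r$ determinants with entries in $\{-1,0,1\}$. The denominator is a nonzero integer, so $|b_j|\le r!$. Hence

$$L(f_V)-L(h)\le r\cdot r!\,\max_j|L(h_j)-L(h_0)|\le m_r\Big(\max_UL-\min_VL\Big).\qquad\square$$

## C Proof of Theorem 3.4

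We first record two deterministic properties of the test.

**Lemma C.1.** *Let $\dim(V)=r$ and $|I|=n\ge1$. For any distribution, put $\Delta=\sup_{g\in\mathcal G_V}|L_I(g)-n\,\mathrm{err}(g)|$.*

*(a) If* Test$(V,I,a)$ *is silent, then $L_I(f_V)-\min_VL_I\le2m_ra$.*

*(b) If it returns $V'$, then $\mathrm{err}(V')-\mathrm{err}(V)\le\frac{2\Delta}{n}\mathbf 1\{2\Delta\ge a\}$.*

*Proof.* (a) Silence means that $\min_{\mathcal G_V}L_I\ge\min_VL_I-a$ and that the set $U$ has dimension $r$. Since $\max_UL_I\le\min_VL_I+a$, the claim follows from (3).

(b) In either branch, $V'$ contains some $g\in\mathcal G_V$ with $L_I(g)\le\min_VL_I$. Hence $\mathrm{err}(V')\le\mathrm{err}(V)+2\Delta/n$.

Now suppose that $2\Delta<a$. In the first branch, $n\,\mathrm{err}(g)<n\,\mathrm{err}(V)+2\Delta-a$, so $\mathrm{err}(V')<\mathrm{err}(V)$. In the second branch, every $h\in V$ with $n\,\mathrm{err}(h)\le n\,\mathrm{err}(V)+a-2\Delta$ satisfies

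$$L_I(h)\le n\,\mathrm{err}(V)+a-\Delta\le\min_VL_I+a.$$

All such $h$ lie in $V'$, so $\mathrm{err}(V')=\mathrm{err}(V)$. $\square$

**Step 1: the number of updates.** The deployment at time $0$ is not an update. Each class returned by the test causes one update and lowers the dimension by at least one. If the loop ends at dimension $r$, it has therefore caused at most $d-r$ updates, including the one in line 3 when $r=0$. Line 4 uses at most $r$ more. The claim about properness follows from the last sentence of Lemma 3.3.

**Step 2: decomposition of the regret.** Call the iteration of the loop with $\dim(V)=r$ *stage $r$*. It occurs at most once. Let $V_r$ be its class and $n_r\le s_r$ its length. Define

$$R_r=n_r\big(\mathrm{err}(f_{V_r})-\mathrm{err}(V_r)\big),\qquad \xi_r=\big(\mathrm{err}(V')-\mathrm{err}(V_r)\big)^+,$$

where $V'$ is the class returned in that stage. Put $\xi_r=0$ if no class is returned, and $R_r=\xi_r=0$ if the stage does not occur.

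Every class $V$ held by the algorithm satisfies $\mathrm{err}(V)-\mathrm{err}(\mathcal H)\le\sum_r\xi_r$. Hence, on every sample path,

$$\sum_{t=1}^T\big(\mathrm{err}(f_t)-\mathrm{err}(\mathcal H)\big)\le\sum_{r=1}^d(R_r+T\xi_r)+\sum_{j=1}^ds_{j-1}\big(\mathrm{err}(\mathcal O(Z_1,\dots,Z_{s_j}))-\mathrm{err}(\mathcal H)\big)^+.\tag{9}$$

**Step 3: the scheduled updates.** We have $s_j+1\ge T/Q_j$ and $\sqrt{Q_j}/Q_{j-1}=2^{5/2-j}$. By (5), the last sum in (9) has expectation at most

$$\sum_{j\ge1}\frac T{Q_{j-1}}\cdot A\sqrt{\frac{Q_j}T}=2^{5/2}A\sqrt T\le6A\sqrt T.\tag{10}$$

**Step 4: regret within a stage.** Condition on a history at the end of which stage $r$ begins, at time $\tau$. Then $V_r$, $f_{V_r}$ and $\mathcal G_{V_r}$ are fixed, and the later examples are i.i.d. from $\mu$. Since the stage occurs, $s_r\ge1$. Thus $T\ge Q_r$ and $a_r\ge1$.

Either $n_r=1$ or the test was silent one round before the end of the stage. Lemma C.1(a) therefore gives, for each $h\in V_r$,

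$$L_{(\tau,\tau+n_r]}(f_{V_r})-L_{(\tau,\tau+n_r]}(h)\le2m_ra_r+1\le3m_ra_r.$$

The length $n_r$ is a bounded stopping time. By Wald's identity, the left side has conditional expectation $\mathbb E[n_r]\,(\mathrm{err}(f_{V_r})-\mathrm{err}(h))$. Taking the supremum over $h\in V_r$ yields $\mathbb ER_r\le3m_ra_r$.

**Step 5: the cost of a wrong decision.** Under the same conditioning, let $\Delta_n$ be the uniform deviation over $\mathcal G_{V_r}$ on $(\tau,\tau+n]$. By Lemma C.1(b),

$$\xi_r\le\max_{1\le n\le s_r}\frac{2\Delta_n}n\mathbf 1\{2\Delta_n\ge a_r\}\le\frac8{a_r^2}\max_{1\le n\le s_r}\frac{\Delta_n^3}{n}.$$

From (7) and (4),

$$T\,\mathbb E\xi_r\le\frac{CTw_r^{3/2}\sqrt{T/Q_r}}{a_r^2}=Cw_r^{3/2}a_r.$$

**Step 6: summation.** Remove the conditioning and recall that $w_r=Cm_r^3$. The first sum on the right of (9) has expectation at most

$$C\sqrt T\sum_{r\ge1}(r+1)^{9r/2}\,2^{-2^r/6}.$$

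The series converges to a universal constant. Together with (10), this proves the theorem. $\square$

## D Proof of Theorem 3.5

**The time grid.** Fix an integer $D\ge1$, a scale $\nu\ge1$ and a horizon $n\ge\nu$. Put

$$\rho=(n/\nu)^{\beta_{D-1}},\qquad u_i=\nu\rho^{\,2-2^{1-i}}\quad(0\le i\le D).$$

Then

$$u_0=\nu,\qquad u_D=n,\qquad u_i=\rho\sqrt{\nu u_{i-1}}.\tag{11}$$

Let $t_0=0$ and $t_i=\lfloor u_i\rfloor$ for $i\ge1$. *Window $i$* consists of the rounds $t_{i-1}+1,\dots,t_i$. An update is *inside* a window if it occurs between two of its rounds, so each update is inside at most one window.

Call the grid *spread* if $\rho^{2^{1-D}}\ge4$. In that case $u_i\ge4u_{i-1}\ge4$ for all $i\ge1$, so

$$u_i/2\le t_i-t_{i-1}\le u_i.\tag{12}$$

If the grid is not spread, then $(\nu\rho)^2=\nu n\,\rho^{2^{1-D}}<4\nu n$. For $n=T$, with $\nu=1$ or with $\nu=v$ in the binary case, Fact A.2 then already gives the lower bound $c\nu\rho$. We may thus assume that the grid is spread in all i.i.d. lower bounds below.

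**Penalty trees.** Let $\mathcal F\supseteq\mathcal H$ be the set of predictors that the learner may deploy. Let $\mathcal X_0\subseteq\mathcal X$ be finite, and put $N=k|\mathcal X_0|$. A *penalty* with bound $B$ is a function

$$\varphi(f)=\text{const}+\sum_{x\in\mathcal X_0}\psi(x,f(x))$$

that is nonnegative on $\mathcal F$, where $|\psi|\le B$ and $\sum_y\psi(x,y)=0$ for each $x$. A *penalty tree* is a complete $q$-ary tree whose edges carry penalties, such that:

- **(T1)** At each internal node, every $f\in\mathcal F$ has penalty at least $1$ on some outgoing edge.
- **(T2)** For each root-to-leaf path, some $h\in\mathcal H$ has penalty $0$ on all its edges.

**Lemma D.1.** *Suppose that a penalty tree of depth $D$ exists and that the grid with $\nu=1$ and horizon $n$ is spread. Let $M\ge1$ and $\varepsilon\in(0,1]$. There is a random environment, with $M$ stationary segments of length $n$, with the following property. For every learner with predictors in $\mathcal F$, there is an integer random variable $J$ such that*

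$$\Pr(J=MD)\ge q^{-MD}-\frac\varepsilon2,\qquad \mathbb EJ\ge MD\Big(\frac1q-\frac\varepsilon2\Big),$$

*and the expected regret is at least*

$$\frac{\varepsilon\,n^{\beta_{D-1}}}{8NB\sqrt{MD}}\ \mathbb E\,(J-N_{\rm upd})^+,$$

*where $N_{\rm upd}$ is the number of updates. The regret of every round is nonnegative.*

*Proof.* Put

$$\eta=\frac{\varepsilon}{4NB\sqrt{MD}},\qquad\delta_i=\frac\eta{\sqrt{u_{i-1}}}\quad(1\le i\le D).$$

Then $\delta_1=\eta$ and $\delta_{i+1}\le\delta_i/2$. Let $e$ be a path with penalties $\varphi_1,\dots,\varphi_D$ and coefficients $\psi_1,\dots,\psi_D$. Define on $\mathcal X_0\times\mathcal Y$

$$\mu^{e,i}(x,y)=\frac1N-\sum_{j\le i}\delta_j\psi_j(x,y),\qquad\mu^e=\mu^{e,D}.$$

These are probability distributions, and all their masses are at least $1/N-2\eta B\ge1/(2N)$. Since $\mathrm{err}_{\mu}(f)=1-\sum_x\mu(x,f(x))$, the error under $\mu^e$ equals a constant plus $\sum_j\delta_j\varphi_j(f)$. By nonnegativity and (T2),

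$$\mathrm{err}_{\mu^e}(f)-\mathrm{err}_{\mu^e}(\mathcal H)=\sum_{j=1}^D\delta_j\varphi_j(f)\ge0\qquad(f\in\mathcal F).\tag{13}$$

In each segment, the environment draws an independent uniform path $e$ and generates the examples from $\mu^e$. Lay the grid over each segment. Call window $i$ of a segment *bad* if the predictor of its first round has $\varphi_i\ge1$, and let $J$ count the bad windows.

By (11), (12) and (13), a bad window with no update inside it costs at least $\delta_iu_i/2=\eta\rho/2$. There are at least $(J-N_{\rm upd})^+$ such windows. This gives the regret bound.

To estimate $J$, consider an auxiliary experiment with the same random paths, in which the examples of window $i$ are drawn from $\mu^{e,i}$. In this experiment, the $i$-th edge of the current path is uniform among the $q$ possibilities, given all earlier edges, all examples before window $i$, and the learner's randomness. By (T1), each window is bad with conditional probability at least $1/q$. Hence $\Pr(J=MD)\ge q^{-MD}$ and $\mathbb EJ\ge MD/q$ in the auxiliary experiment.

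For $i<D$, the masses of $\mu^e$ and $\mu^{e,i}$ differ by at most $2B\delta_{i+1}$. Therefore

$$\mathrm{KL}(\mu^e\,\|\,\mu^{e,i})\le\chi^2(\mu^e\,\|\,\mu^{e,i})\le N\cdot(2B\delta_{i+1})^2\cdot2N=\frac{8N^2B^2\eta^2}{u_i}.$$

For $i=D$ the divergence is zero. Window $i$ has at most $u_i$ rounds. The divergence between the joint laws of paths and examples in the two experiments is thus at most $8MDN^2B^2\eta^2=\varepsilon^2/2$. By Pinsker's inequality, their total variation distance is at most $\varepsilon/2$. Since $0\le J\le MD$, both estimates follow. $\square$

If $N_{\rm upd}<MD$ always, the choice $\varepsilon=q^{-MD}$ shows that some fixed environment forces regret at least

$$\frac{n^{\beta_{D-1}}}{16NB\sqrt{MD}\;q^{2MD}}.\tag{14}$$

**Part (i).** Let $D=S+1\le\mathrm{BL}(\mathcal H)$, and let $\mathcal F$ be the set of all predictors. Unrolling (2) gives a complete $k$-ary tree of depth $D$. Each internal node carries a point $x'$, its outgoing edges carry the $k$ labels, and for each path some $h\in\mathcal H$ avoids the label of every edge at the corresponding point.

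Give the edge $(x',y')$ the penalty $\mathbf 1\{f(x')=y'\}$. It has the required form, with

$$\psi(x,y)=\mathbf 1\{x=x'\}\big(\mathbf 1\{y=y'\}-1/k\big).$$

Conditions (T1) and (T2) hold, with $q=k$, $B=1$ and $N\le k^{D+1}$. For $M=1$ and $n=T$, bound (14) is at least $T^{\beta_S}/(16\sqrt D\,k^{3D+1})$.

**Part (ii).** Let $D=S+1\le\mathrm{rk}(\mathcal H)$ and $\mathcal F=\mathcal H$. There is a set $\mathcal X_0$ of at most $D$ points on which $\mathcal H$ has affine rank at least $D$. Represent each $h$ by the vector $(\mathbf 1\{h(x)=y\})_{x\in\mathcal X_0,\,y\in\mathcal Y}$, and let $\Pi$ be the convex hull of these vectors. It has dimension at least $D$. Its vertices are exactly these vectors, and there are at most $q:=k^D$ of them.

We associate with each node at depth $i$ a face of $\Pi$ of dimension at least $D-i$, starting with $\Pi$ at the root. Consider an internal node with face $F$, which has dimension at least one. The facets of $F$ have no common point. For each vertex $p$ of $\Pi$, we can therefore choose a facet $F_p$ of $F$ that does not contain $p$, and make it a child.

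The set $F_p$ is a face of $\Pi$. Some affine function therefore vanishes on $F_p$ and is at least $1$ at every vertex of $\Pi$ outside $F_p$. Use it as the penalty of the edge to $F_p$. Its coefficients can be centered at each $x$ by changing its constant term. Repeat children if necessary to obtain exactly $q$.

Condition (T1) holds by construction. Condition (T2) holds because the faces along a path are nested and the last one contains a vertex. For given $D$ and $k$ there are only finitely many possible polytopes $\Pi$, so $B$ can be bounded in terms of $D$ and $k$. Now apply (14) with $M=1$ and $n=T$. $\square$

**Proof of Remark 3.6.** Use the tree of part (i) with $D=d$, and apply Lemma D.1 with $M=1$ and a fixed $\varepsilon$. Regret $o(T^{\beta_{d-1}})$ forces $\mathbb E(J-N_{\rm upd})^+\to0$. Hence $\mathbb EN_{\rm upd}\ge d/k-d\varepsilon/2-o(1)$, and $\varepsilon$ is arbitrary. $\square$

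## E Proof of Theorem 3.7

Write $m=m_d$. In this appendix, a *stage* is the interval between two consecutive values of $\tau$. A *run* is the interval from time $0$ or an alarm to the next alarm.

**Step 1: a good event.** Fix an interval $I=(u,t]$ contained in one segment, and let $V$ be the class held in round $u+1$. This class depends only on the first $u$ examples, so it is independent of the examples in $I$. The loss classes of $\mathcal H\subseteq\mathcal G_{\mathcal H}$, of $\mathcal G_V$ and of $\{f_V\}$ each have VC dimension at most $w_d$. For $C_1$ large enough, (6) shows that

$$\big|L_I(g)-|I|\,\mathrm{err}(g)\big|\le\tfrac13\lambda_t\sqrt{|I|}\quad\text{for all }g\in\mathcal H\cup\mathcal G_V\cup\{f_V\},\tag{15}$$

except with probability $\delta/(2t^3)$. A union bound over $0\le u<t$ shows that, with probability at least $1-\delta$, (15) holds for all such intervals. We work on this event and assume $\lambda_t\ge1$.

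**Step 2: every alarm certifies a change.** Suppose that a run ends with an alarm at time $t$ and lies within one segment. Every test in this run has $2\Delta<a$ by (15). By Lemma C.1(b), the class $V$ held in round $t$ satisfies $\mathrm{err}(V)\le\mathrm{err}(\mathcal H)$.

Let the last stage of the run be $(\tau,t]$, with length $n$. Either $n=1$ or the test was silent at time $t-1$. By Lemma C.1(a),

$$L_{(\tau,t]}(f_V)-\min_VL_{(\tau,t]}\le(2m+1)\lambda_t\sqrt n.$$

With (15), this gives

$$\mathrm{err}(f_V)-\mathrm{err}(\mathcal H)\le\mathrm{err}(f_V)-\mathrm{err}(V)\le(2m+\tfrac53)\lambda_t/\sqrt n.$$

For $\tau\le u<t$, apply (15) to $(u,t]$ and use $t-u\le n$. We obtain

$$L_{(u,t]}(f_V)-\min_{\mathcal H}L_{(u,t]}\le(2m+\tfrac73)\lambda_t\sqrt{t-u}.$$

This contradicts the alarm. Hence every completed run contains rounds on both sides of a change point. The runs are disjoint, so there are at most $K$ alarms. Each of the at most $K+1$ runs contains at most $d$ successful tests. The number of updates is therefore at most $(K+1)d+K$.

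**Step 3: the regret.** The stage boundaries and change points divide the first $T$ rounds into at most $(K+1)(d+2)$ intervals. For such an interval $(u,t]$, either $t-u=1$ or there was no alarm at time $t-1$. The deployed predictor $f$ thus satisfies

$$L_{(u,t]}(f)-\min_{\mathcal H}L_{(u,t]}\le(2m+4)\lambda_T\sqrt{t-u}.$$

Summing and applying the Cauchy–Schwarz inequality gives the stated bound.

**Step 4: the final predictor.** Take $u$ after the last update and the last change. No later alarm occurs. By (15), the final predictor $f$ satisfies

$$\mathrm{err}(f)-\mathrm{err}(\mathcal H)\le\frac{(2m+4)\lambda_t}{\sqrt{t-u}}\qquad\text{for all }t>u.$$

Letting $t\to\infty$ completes part (i).

**Part (ii).** Use the trees of Appendix D with $D=d$, $M=K+1$ and $n=\lfloor T/M\rfloor$. The grid is spread for large $T$, and (14) gives the claim. Any leftover rounds are added to the last segment, where their regret is nonnegative. $\square$

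## F Proof of Theorem 3.8

Let $h,h'\in\mathcal H$ satisfy $h(x_0)=h'(x_0)=y_0$ and $h(x_1)=y_1\ne y_1'=h'(x_1)$. Choose a label $y_0'\ne y_0$. Define two distributions, with $\theta\in(0,1/20]$ to be chosen:

| | $(x_0,y_0)$ | $(x_0,y_0')$ | $(x_1,y_1)$ | $(x_1,y_1')$ |
|---|---|---|---|---|
| $\mu$ | $3/8$ | $1/8$ | $1/4$ | $1/4$ |
| $\mu'$ | $3/8+\theta$ | $1/8-\theta$ | $1/4-\theta$ | $1/4+\theta$ |

Under both, $h'$ is a Bayes classifier, so the regret of every round is nonnegative. The error of $h$ is $3/8$ under both distributions, while $\mathrm{err}_{\mu'}(h')=3/8-2\theta$.

Use the grid of Appendix D with $D=S+1$, $\nu=1$ and $n=T$, and assume that it is spread. Say that a predictor has type $h$ or $h'$ if it agrees with that hypothesis on $\{x_0,x_1\}$, and type *other* if it agrees with neither.

In every execution, some window has no update inside it. Hence there are a window $i$ and a type such that the event

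$$E=\{f_{t_{i-1}+1}\text{ has this type, and no update occurs inside window }i\}$$

has probability at least $1/(3D)$ under $\mu$.

A predictor of type *other* has excess error at least $1/4$ under $\mu$. For that type, the regret under $\mu$ is at least $u_i/(24D)\ge\rho/(24D)$, which suffices.

Otherwise, by symmetry, assume that the type is $h$, and put $\theta=1/(20D\sqrt{u_{i-1}})$. Condition on the first $t_{i-1}$ examples and on the learner's randomness. These determine $f_{t_{i-1}+1}$. If its type is not $h$, then $E$ fails. If its type is $h$, then $E$ is determined by its losses on window $i$, because the learner is risk-driven. These losses are i.i.d. Bernoulli$(3/8)$ under both distributions. Thus the conditional probability of $E$ is the same under $\mu$ and $\mu'$.

We have $\mathrm{KL}(\mu'\|\mu)\le\chi^2(\mu'\|\mu)\le19\theta^2$. Pinsker's inequality for the first $t_{i-1}$ examples gives

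$$\Pr_{\mu'}(E)\ge\frac1{3D}-\sqrt{\frac{19\,\theta^2u_{i-1}}2}\ge\frac1{6D}.$$

By (11) and (12), the regret under $\mu'$ is at least

$$\frac1{6D}\cdot\frac{u_i}2\cdot2\theta=\frac{\rho}{120D^2}=\frac{T^{\beta_S}}{120(S+1)^2}.\qquad\square$$

## G Proofs of Theorem 3.1 and Corollary 3.2

It remains to obtain the dependence on the VC dimension. Throughout, use the grid of Appendix D with $D=S+1$, $\nu=v$ and $n=T$, so that $v\rho=v(T/v)^{\beta_S}$.

**Lemma G.1.** *If $\mathcal H$ is binary and $T\ge v\ge24D^2$, then $\mathrm{Reg}_{S,T}(\mathcal H)\ge c\,v\rho/D^{3/2}$.*

*Proof.* We may assume that the grid is spread. From a shattered set, take $D$ disjoint blocks of $p=\lfloor v/D\rfloor$ points. Then $p\ge24D$ and $p\ge v/(2D)$. Draw an independent uniform bit $\sigma_x$ for each of these points. Let $X$ be uniform on them, and for $x$ in block $i$ let

$$\Pr(Y=\sigma_x\mid X=x)=\frac12+\gamma_i,\qquad\gamma_i=\sqrt{\frac p{128\,u_{i-1}}}<\frac12.$$

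The class contains a Bayes classifier. Each point of block $i$ at which a predictor differs from $\sigma$ adds $2\gamma_i/(pD)$ to its excess error.

Let $I_i$ be the mutual information between the bits of block $i$ and $f_{t_{i-1}+1}$. Conditioning on the other blocks, which are independent of block $i$, can only increase it. Now compare the data with data whose labels on block $i$ are fair coins. Since $\mathrm{KL}(\mathrm{Ber}(\frac12+\gamma)\,\|\,\mathrm{Ber}(\frac12))\le4\gamma^2$, this gives

$$I_i\le t_{i-1}\cdot\frac{4\gamma_i^2}{D}\le\frac p{32D}.$$

Let $E_i$ be the event that $f_{t_{i-1}+1}$ differs from $\sigma$ on fewer than $p/4$ points of block $i$. If the predictor were independent of the bits, Hoeffding's inequality would bound the probability of $E_i$ by $e^{-p/8}$. Fano's inequality, in the form $P(E)\le(\mathrm{KL}(P\|P')+\ln2)/\ln(1/P'(E))$, therefore gives

$$\Pr(E_i)\le\frac{8(I_i+\ln2)}p\le\frac1{2D}.$$

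With probability at least $1/2$, none of the events $E_i$ occurs. Some window $i$ has no update inside it, and on this event that window costs at least

$$\frac{u_i}2\cdot\frac{\gamma_i}{2D}=\frac{\rho}{4D}\sqrt{\frac{vp}{128}}\ge\frac{v\rho}{64D^{3/2}}.\qquad\square$$

**Proof of Theorem 3.1.** Suppose first that the budget is at least the relevant dimension. Theorem 3.4 with the ERM oracle gives the upper bound $C\sqrt{vT}$, and Fact A.2 gives the lower bound.

For the upper bound in the remaining cases, retrain ERM at the times $t_1,\dots,t_{D-1}$. This is the equal-contribution schedule of Sima et al. (2026), rescaled by $v$, and it is both proper and risk-driven. Window $1$ costs at most $u_1=v\rho$. By (11), window $i\ge2$ costs at most $Cu_i\sqrt{v/u_{i-1}}=Cv\rho$. The total is at most $CDv\rho$.

For the lower bound, Lemma G.1 applies to all learners when $v\ge24D^2$. When $v<24D^2$, we have $v\rho\le\sqrt v\,T^{\beta_S}\le5D\,T^{\beta_S}$, and the claims follow from Theorems 3.5 and 3.8. Theorem 3.8 applies because, among three distinct binary hypotheses, some two are not complementary. $\square$

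**Proof of Corollary 3.2.** Theorem 3.1 gives $S^*\le\mathrm{Ldim}(\mathcal H)$. Next let $j=\lceil\Lambda\rceil$. Then $Q_j\ge T/v$, so $s_j\le v$. By (10), retraining ERM at the times $s_j,\dots,s_1$ has regret at most $v+C\sqrt{vT}$. Hence $S^*\le\lceil\Lambda\rceil$.

Now suppose that $S=S^*<\mathrm{Ldim}(\mathcal H)$. Theorem 3.5(i) and Lemma G.1, combined as above, give

$$C_0\sqrt{vT}\ge2^{-C(S+1)}\,v\,(T/v)^{\beta_S}.$$

Since $\beta_S-\frac12\ge2^{-S-2}$, taking logarithms yields $2^{\Lambda-S-2}\le C(S+1)+\log_2C_0$. Thus $S+\log_2(S+1)\ge\Lambda-O(1)$, which implies $S\ge\Lambda-\log_2\Lambda-O(1)$. $\square$
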